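\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\dimh}{\dim_{\mathrm{haus}}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{Proving Fractal Generalization Bounds without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central task in deep learning theory is to bound the generalization gap without counting parameters. Tan, Zhang, Liu, and Gong do so using the Hausdorff dimension of the set of weights that the optimizer can reach. Their proof, however, passes through the box-counting dimension, covers at all dyadic scales, and Dudley's chaining lemma. In this study, we give a short proof that needs none of these. By averaging over two balls, we bound the H\"older constant of the Rademacher process by half of itself plus the logarithm of one exponential integral. The only external result used, beyond elementary inequalities, is McDiarmid's inequality. The argument proves the full theorem, divides its leading term by three, and replaces its sample-dependent constant with an explicit one that is fixed in advance.
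\end{abstract}

\section{Introduction}
Deep neural networks are large enough to memorize random labels, and yet they generalize when trained on real data \cite{zhang}. One explanation is that stochastic gradient descent (SGD) can reach only a thin, fractal-like set of weights. Tan et al.\ \cite[Theorem 2]{tan} turn this idea into a bound with numerical constants. It depends on the Hausdorff dimension of the reachable set and on the diameter of the loss vectors observed on the $m$ training examples. For a fixed reachable set it decays at the rate $m^{-1/2}$.

Existing ways of proving such bounds fall into three classes. The first class discretizes the hypothesis set at a single scale \cite{simsekli,sachs}. These proofs are short, but the scale has to shrink with $m$, which costs a factor logarithmic in $m$. The second class removes this factor by chaining. Tan et al.\ appeal to Dudley's lemma \cite{dudley}, \cite[Lemma 27.5]{ssbd}, while Hodgkinson et al.\ \cite{hodgkinson} insert an Ahlfors regular measure into the Fernique--Talagrand majorizing measure bound \cite{fernique}. In both cases, the cited theorem carries the multiscale construction. The last class avoids explicit chains. For example, Pathak and Zhivotovskiy \cite{pathak} recover Dudley's bound for Gaussian widths, but to do so they integrate the risk of a least squares estimator over noise levels.

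Our starting point is that, on a finite sample, the Rademacher process is a linear function on a bounded set. Its $\frac12$-H\"older constant $K$ is therefore finite from the outset, and it is enough to prove an inequality of the form $K\le K/2+A$. To get one, we move the two endpoints of an increment slightly, to a pair of points where the increment is typical. The two moves cost $K/2$ and the typical increment costs $A$. We construct no net and sum no series.

The ingredients have clear precedents. The double integral that defines ``typical'' is the one of Garsia, Rodemich, and Rumsey \cite{grr}, whose lemma is classically proved with an infinite sequence of points; see \cite[Appendix D.1]{xu} for a recent account of its metric versions. Using the Ahlfors measure directly follows \cite{hodgkinson}, the closest work in learning theory after \cite{tan}. Absorbing a norm that is known to be finite is a familiar device in operator norm bounds \cite[Section 4.4]{vershynin} and in Schauder estimates \cite{simon}. Up to its numerical constant, our key lemma is a special case of the majorizing measure bound. The contribution is its one-step proof, which we have not seen elsewhere.

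Section~\ref{sec:pre} collects the background, and Section~\ref{sec:method} states and proves the bound. Section~\ref{sec:compare} compares the argument with the original one. The two lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}
This section lists the facts on which the proof rests. Norms are Euclidean and logarithms are natural. We write $B_T(x,r)=\{y\in T:\|x-y\|<r\}$.

\subsection{Concentration}
Let $\sigma$ be uniform on $\{\pm1\}^m$. Since $\cosh t\le e^{t^2/2}$, for $\lambda\in\mathbb{R}$ and $\|\theta\|\le1$ we have
\begin{equation}\label{eq:mgf}
\E_\sigma e^{\lambda\langle\sigma,\theta\rangle}=\prod_{i=1}^m\cosh(\lambda\theta_i)\le e^{\lambda^2/2}.
\end{equation}

\textbf{McDiarmid's inequality} \cite{mcdiarmid}. Let $F$ be a measurable function of $m$ independent random variables, and suppose that changing any one argument changes $F$ by at most $\Delta$. Then, for $\tau\in(0,1)$, with probability at least $1-\tau$,
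\begin{equation}\label{eq:mcd}
F\le\E F+\Delta\sqrt{\frac m2\log\frac1\tau}.
\end{equation}

\subsection{Fractal Dimension}
The $\alpha$-dimensional Hausdorff measure of $\W\subset\mathbb{R}^d$ is
\[
\mathfrak{H}^\alpha(\W)=\lim_{\delta\to0}\ \inf\Big\{\sum_i\diam(U_i)^\alpha:\ \W=\bigcup_iU_i,\ \diam(U_i)<\delta\Big\},
\]
where the covers are countable. The Hausdorff dimension is $\dimh\W=\sup\{\alpha:\mathfrak{H}^\alpha(\W)>0\}$. We need no other notion of dimension.

\section{Methodology}\label{sec:method}
Let $S=(z_1,\ldots,z_m)$ be an i.i.d.\ sample from a distribution $\mathfrak{D}$ on $\mathcal{Z}$, and let $\ell:\mathbb{R}^d\times\mathcal{Z}\to\mathbb{R}_+$ be a measurable loss. The population and empirical risks are
\[
R_{\mathfrak{D}}(w)=\E_{z\sim\mathfrak{D}}\,\ell(w,z),\qquad R_S(w)=\frac1m\sum_{i=1}^m\ell(w,z_i).
\]

\subsection{Problem Setup}
In \cite{tan}, the hypothesis set $\W\subset\mathbb{R}^d$ is the union of the SGD trajectories over all training sets and all mini-batch sequences. It is therefore fixed before $S$ is drawn. We allow $\W$ to be any such fixed set. Put
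\[
h_w=\big(\ell(w,z_1),\ldots,\ell(w,z_m)\big),\qquad \HH=\{h_w:w\in\W\},\qquad D=\diam(\HH).
\]
The empirical Rademacher complexity is $\Rad(\HH)=\frac1m\E_\sigma\sup_{h\in\HH}\langle\sigma,h\rangle$.

Our target is \cite[Theorem 2]{tan}. It asserts that, with probability at least $1-\tau$, there is a constant $c\ge1$ such that every $w\in\W$ satisfies
\begin{equation}\label{eq:target}
R_{\mathfrak{D}}(w)-R_S(w)\le\frac{12D}{m}\sqrt{2\dimh\W}\,\big(\hat\beta^{-1/2}+\hat\beta^{1/2}\big)+3\sqrt{\frac1{2m}\log\frac2\tau},
\qquad\hat\beta=\log\frac{c\sqrt mL}{D},
\end{equation}
where $L$ is the Lipschitz constant of the loss. When $D=0$, the first term here and in \eqref{eq:main} is given its limiting value $0$. The claim is empty for $\tau\ge1$, so we take $\tau\in(0,1)$.

\subsection{Upper Bound}
We keep Assumptions 1 and 3 of \cite{tan}. Assumption 2 of that paper concerns a differential equation model of SGD and is not needed.

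\begin{assumption}\label{as:loss}
The loss takes values in $[0,1]$, and for some $L\ge1$ it is $L$-Lipschitz in $w$ for every $z$.
\end{assumption}

It follows that $D\le\sqrt m$ and $\|h_w-h_{w'}\|\le\sqrt mL\|w-w'\|$. Suprema over $\W$ can also be taken over a countable dense subset, so they are measurable.

\begin{assumption}\label{as:reg}
The set $\W$ is non-empty and bounded. There are a Borel measure $\nu$ with $0<\nu(\W)<\infty$ and positive numbers $a,b,r_0,\kappa$ such that
\[
ar^\kappa\le\nu\big(B_\W(w,r)\big)\le br^\kappa\qquad\text{for all }w\in\W,\ 0<r<r_0.
\]
\end{assumption}

This is Ahlfors regularity, and we use each side once. Shrinking $r_0$ if necessary, assume $r_0\le1$, and define
\begin{equation}\label{eq:c}
c=r_0^{-1}\big(\nu(\W)/a\big)^{1/\kappa}.
\end{equation}
The lower bound, applied at the radius $rr_0\le r$, gives
\begin{equation}\label{eq:mass}
\nu\big(B_\W(w,r)\big)/\nu(\W)\ge(r/c)^\kappa\qquad\text{for all }w\in\W,\ 0<r<1.
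\end{equation}
Letting $r\to1$ shows that $c\ge1$. The upper bound gives the usual mass distribution argument. A set $U\subset\W$ lies in $B_\W(w,r)$ whenever $w\in U$ and $r>\diam(U)$. Hence $\nu(\W)\le b\sum_i\diam(U_i)^\kappa$ for every cover by sets of diameter less than $r_0$. Thus $\mathfrak{H}^\kappa(\W)>0$, and
\begin{equation}\label{eq:dim}
\kappa\le\dimh\W.
\end{equation}

The first lemma takes the place of chaining.

\begin{lemma}\label{lem:key}
Let $\HH\subset\mathbb{R}^m$ be any set of diameter $D\in(0,\infty)$, and let $\kappa>0$ and $\beta\ge0$. Suppose that a Borel probability measure $\mu$ on $\HH$ satisfies $\mu(B_\HH(h,sD))\ge(se^{-\beta})^\kappa$ for all $h\in\HH$ and $0<s<1$. Then
\[
\Rad(\HH)\le\frac{9D}{4m}\sqrt{\kappa(\beta+3)}.
\]
\end{lemma}

The second lemma is the standard passage from complexity to generalization \cite[Theorem 3.3]{mohri}. Its proof applies McDiarmid's inequality once, to a difference, in the manner of \cite{bbl}.

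\begin{lemma}\label{lem:gap}
Let Assumption~\ref{as:loss} hold. With probability at least $1-\tau$,
\[
\sup_{w\in\W}\big(R_{\mathfrak{D}}(w)-R_S(w)\big)\le2\Rad(\HH)+3\sqrt{\frac1{2m}\log\frac1\tau}.
\]
\end{lemma}

Together they give the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:loss} and~\ref{as:reg} hold, let $c\ge1$ be given by \eqref{eq:c}, and put $\hat\beta=\log(c\sqrt mL/D)$. For every $m\ge1$ and $\tau\in(0,1)$, with probability at least $1-\tau$, every $w\in\W$ satisfies
\begin{equation}\label{eq:main}
R_{\mathfrak{D}}(w)-R_S(w)\le\frac{9D}{2m}\sqrt{(\hat\beta+3)\dimh\W}+3\sqrt{\frac1{2m}\log\frac1\tau}.
\end{equation}
In particular, \eqref{eq:target} holds, even with $4$ in place of $12$.
\end{theorem}

\begin{proof}
Fix $S$. If $D=0$, then $\HH$ is a single point and $\Rad(\HH)=0$. Otherwise, let $\mu$ be the law of $h_w$ when $w\in\W$ is drawn from $\nu/\nu(\W)$. For $0<s<1$, the radius $r=sD/(\sqrt mL)$ is less than $1$, and the map $w'\mapsto h_{w'}$ sends $B_\W(w,r)$ into $B_\HH(h_w,sD)$. By \eqref{eq:mass},
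\[
\mu\big(B_\HH(h_w,sD)\big)\ge(r/c)^\kappa=(se^{-\hat\beta})^\kappa.
\]
Also $\hat\beta\ge0$, because $c,L\ge1$ and $D\le\sqrt m$. So Lemma~\ref{lem:key} applies with $\beta=\hat\beta$. Combining it with \eqref{eq:dim} and Lemma~\ref{lem:gap} proves \eqref{eq:main}. The last claim follows from $\hat\beta+3\le\frac32(\hat\beta^{-1/2}+\hat\beta^{1/2})^2$ and $\frac92\sqrt{3/2}<4\sqrt2$.
\end{proof}

\begin{remark}
The wording of \eqref{eq:target} allows $c$ to be chosen after $S$. When $D>0$, a large enough $c$ then makes the right-hand side exceed $1$. Theorem~\ref{thm:main} does not use this freedom, since \eqref{eq:c} involves only the regularity constants of $\W$. The first term of \eqref{eq:main} increases with $D$ on $(0,\sqrt m]$, so it is at most $\frac92\sqrt{(\log(cL)+3)\dimh\W/m}$. For fixed $\W$, the rate is $m^{-1/2}$ with no logarithmic factor.
\end{remark}

\subsection{Estimation}
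The right-hand side of \eqref{eq:main} only grows if $\dimh\W$ is replaced by an upper estimate. The computable version \cite[Theorem 3]{tan} uses the dimension of the range of a fractional Brownian motion that models the gradient noise. That this is an upper estimate is supplied by Assumptions 4--6 of \cite{tan}, a modeling step that we do not revisit. Given that step, the computable version follows from Theorem~\ref{thm:main} with the same improved constants.

\section{Comparison with the Existing Proof}\label{sec:compare}
\subsection{Ingredients}
Table~\ref{tab:compare} lists what each proof uses, including the work done inside cited results. The main saving is in the third row, where the whole chaining argument is replaced by the single inequality \eqref{eq:split} of the Appendix.

\begin{table}[h]
\centering
\caption{Steps in the two proofs of \eqref{eq:target}.}\label{tab:compare}
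\begin{tabular}{@{}p{0.13\linewidth}p{0.46\linewidth}p{0.33\linewidth}@{}}
\toprule
Step & Tan et al.\ \cite{tan} & This paper\\
\midrule
Dimension & Equality of the box-counting and Hausdorff dimensions \cite[Theorem 5.7]{mattila} & The inequality \eqref{eq:dim}\\
Size of $\HH$ & Covering numbers at every dyadic scale, with coarse and fine scales treated separately & The given measure $\nu$\\
Supremum & A chain of approximations, Massart's lemma at each level, and summation over levels \cite[Chapter 27]{ssbd} & One average over two balls\\
Concentration & Symmetrization, two uses of McDiarmid's inequality, and a union bound \cite{mohri} & Symmetrization and one use of McDiarmid's inequality\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Constant $c$}
The proof in \cite{tan} builds a particular sample-dependent $c$, which may differ from \eqref{eq:c}. Although Theorem~\ref{thm:main} does not need this, Lemma~\ref{lem:key} also yields \eqref{eq:target} for that choice.

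Let $D>0$. In that proof $q=\dimh\W\ge1$, and $c\ge1$ is chosen so that, for every $k\ge1$, the set $\W$ is covered by at most $c\rho_k^{-2q}$ subsets of diameter at most $\rho_k=2^{-k}D/(\sqrt mL)$. Pick one point from each subset. Let $\mu_k$ be the law of $h_w$ for $w$ uniform on these points, and let $\mu=\sum_{k\ge1}2^{-k}\mu_k$. Given $0<s<1$, take $k\ge1$ with $s/2\le2^{-k}<s$. For every $h\in\HH$,
\[
\mu\big(B_\HH(h,sD)\big)\ge2^{-k}\rho_k^{2q}/c\ge2^{-k}(\rho_k/c)^{2q}\ge(s/2)^{3q}e^{-2q\hat\beta}.
\]
Lemma~\ref{lem:key}, with exponent $3q$ and $\beta=\frac23\hat\beta+\log2$, now gives
\[
\Rad(\HH)\le\frac{9D}{4m}\sqrt{2q(\hat\beta+6)}\le\frac{4D}{m}\sqrt{2q}\,\big(\hat\beta^{-1/2}+\hat\beta^{1/2}\big),
\]
because $\hat\beta+6\le3(\hat\beta^{-1/2}+\hat\beta^{1/2})^2$ and $9\sqrt3/4<4$. By Lemma~\ref{lem:gap}, the bound \eqref{eq:target} holds for the original $c$, with $8$ in place of $12$.

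\section{Conclusion}
We proved the Hausdorff-dimension generalization bound of Tan et al.\ without covers or chaining, with an explicit $c$ and a smaller leading term. Like the original theorem, the result concerns a hypothesis set that is fixed before the sample is drawn. A natural next question is whether the same argument shortens the known bounds for data-dependent sets \cite{hodgkinson,sachs}.

\appendix
Here we prove Lemmas~\ref{lem:key} and~\ref{lem:gap}.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By scaling, assume $D=1$. Put $\gamma=\beta+3$ and $\lambda=2\sqrt{\kappa\gamma}$. For fixed $\sigma$, let $Y(x,y)=\langle\sigma,x-y\rangle/\|x-y\|$, with $Y(x,x)=0$, and define
\[
K=\sup_{u\ne v\in\HH}\frac{\langle\sigma,u-v\rangle}{\|u-v\|^{1/2}},\qquad
Z=\iint e^{\lambda Y(x,y)}\,\mathrm{d}\mu(x)\,\mathrm{d}\mu(y).
\]
We have $0\le K\le\sqrt m$ by symmetry and the Cauchy--Schwarz inequality. We have $Z\ge1$ because $e^t\ge1+t$ and $Y$ is antisymmetric.

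Take $u\ne v$ in $\HH$, and let $r=\|u-v\|\le1$. Since $16<e^3$, the set $B_\HH(u,r/16)\times B_\HH(v,r/16)$ has $\mu\otimes\mu$-measure at least $(re^{-\gamma})^{2\kappa}$. It contains a pair $(x,y)$ at which $e^{\lambda Y}$ is at most its average over the set, and that average is at most $Z(re^{-\gamma})^{-2\kappa}$. For this pair,
\[
\lambda Y(x,y)\le\log Z+2\kappa\Big(\gamma+\log\frac1r\Big),\qquad\|x-y\|\le\frac{9r}8.
\]
The first right-hand side is non-negative. Writing $u-v=(u-x)+(y-v)+(x-y)$, we obtain
\begin{equation}\label{eq:split}
\langle\sigma,u-v\rangle\le2K\sqrt{\frac r{16}}+\frac{9r}{8\lambda}\Big[\log Z+2\kappa\Big(\gamma+\log\frac1r\Big)\Big].
\end{equation}
Divide by $\sqrt r$. As $\gamma\ge2$, the function $\sqrt r\,(\gamma+\log\frac1r)$ increases on $(0,1]$, so it is at most $\gamma$. Taking the supremum over $u\ne v$ gives
\[
K\le\frac K2+\frac9{8\lambda}(\log Z+2\kappa\gamma).
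\]
Since $K$ is finite, $K\le\frac9{4\lambda}(\log Z+2\kappa\gamma)$.

Now average over $\sigma$. Jensen's inequality and \eqref{eq:mgf} give $\E_\sigma\log Z\le\log\E_\sigma Z\le\lambda^2/2=2\kappa\gamma$. As $\sigma$ and $-\sigma$ have the same law and $D=1$,
\[
2m\,\Rad(\HH)=\E_\sigma\sup_{u,v\in\HH}\langle\sigma,u-v\rangle\le\E_\sigma K\le\frac{9\kappa\gamma}{\lambda}=\frac92\sqrt{\kappa\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\Phi=\sup_{w\in\W}(R_{\mathfrak{D}}(w)-R_S(w))$, and let $(z_1',\ldots,z_m')$ be an independent copy of $S$. Exchanging $z_i$ and $z_i'$ preserves the joint law, so
\[
\E\Phi\le\frac1m\E\sup_{w\in\W}\sum_{i=1}^m\big(\ell(w,z_i')-\ell(w,z_i)\big)
=\frac1m\E\sup_{w\in\W}\sum_{i=1}^m\sigma_i\big(\ell(w,z_i')-\ell(w,z_i)\big)\le2\E\,\Rad(\HH).
\]
Thus $F=\Phi-2\Rad(\HH)$ has $\E F\le0$. Since $\ell$ takes values in $[0,1]$, changing one example changes each of $\Phi$ and $\Rad(\HH)$ by at most $1/m$. Applying \eqref{eq:mcd} to $F$ with $\Delta=3/m$ proves the lemma.
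\end{proof}

\end{document}
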